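# Non-Coherent Over-the-Air Federated Edge Learning under Heavy-Tailed Gradient Noise: Round Complexity up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many rounds federated edge learning (FEEL) needs for a high-dimensional non-convex loss over a non-coherent Rayleigh channel, when the gradient noise has only a moment of order $p\in(1,2]$. We propose an over-the-air computation (OAC) scheme that combines local averaging, clipping, and an amplitude range adapted without an uplink control channel. It needs no assumption on quantization bias, no bound on the gradients, and only a first moment of the data heterogeneity. It achieves linear speedup in the number of devices up to an explicit network size. Beyond that size, for homogeneous data, the mean squared gradient norm after $T$ rounds is of order $T^{-(3p-2)/(4p-2)}$. This is faster than $T^{-1/2}$ even for noise of infinite variance. A matching lower bound holds for arbitrary encoders, receivers, feedback, and local updates.

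## I. Introduction

In FEEL, edge devices (EDs) repeatedly send stochastic gradients to an edge server (ES), which needs only their average. OAC obtains this average from simultaneous transmissions. Non-coherent OAC uses received energies alone, so it requires neither channel state information (CSI) nor phase alignment.

Şahin [1] proposed a non-coherent scheme based on balanced number systems and analyzed it for an $L$-smooth loss with initial gap $\Delta$. Let $\bar\delta$ bound the mean squared deviation of the local stochastic gradients from the global gradient. With a tuned learning rate, the stronger of the two convergence theorems, [1, Theorem 2], bounds the mean squared gradient norm by

$$O\Big(L'\Delta/T+\sqrt{L'\Delta\bar\delta/T}\Big),\qquad L'\ge L. \tag{1}$$

This result uses an adaptive absolute maximum (AAM), for which each ED reports a number over an orthogonal channel in every round. It also assumes that the average quantization error has zero mean and obeys a given mean squared error (MSE) bound [1, Assumptions 5 and 6]. The first of these can fail, since entries smaller than half a quantization step are rounded to zero. Moreover, (1) does not improve as EDs are added, and it requires finite variance. In this paper, we remove these restrictions and show that the resulting rate is essentially optimal.

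### A. Related Work

*1) Over-the-air computation:* Michelusi [2] used energy superposition for strongly convex decentralized learning. For smooth non-convex local losses, Wen et al. [3] obtained an $O(T^{-1/2})$ rate with dithering and error feedback, assuming bounded second moments of the stochastic gradients. Chen and Bozorgasl [4] obtained the same order for almost surely bounded stochastic gradients by sending positive and negative parts on separate resources. These are the closest convergence results known to us. Both contain a $T^{-1/2}$ term that does not vanish as the network grows. Dahl et al. [5] compare energy mappings, including this sign splitting, which we also use.

*2) Heavy tails and compression:* For a single machine, Zhang et al. [6] established the order $T^{-(2p-2)/(3p-2)}$ under a $p$th noise moment, using clipping. Zhao and Liu [7] study variance reduction for federated learning with heavy-tailed gradient and communication noise. Spending several rounds of computation and communication on one update appears in Huang et al. [8].

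*3) Lower bounds:* Non-convex oracle lower bounds rest on chains of hidden directions [9], [10]. Xia and Yuan [11] combine such chains with the information cost of finding a direction in zeroth-order optimization. The bounds in [8] concern classes of compressors, and those in [12], [13] concern convex optimization over Gaussian channels. Our information bound adapts the blackboard argument of Barnes, Han, and Özgür [14], [15].

### B. Contributions

**Convergence under weaker assumptions:** Theorem 1 gives the round complexity of the proposed scheme for every $p\in(1,2]$. For $p=2$, it recovers (1) with $L$ in place of $L'$, without the two extra assumptions or the control channel. With independent mini-batches, it gives a faster rate with linear speedup.

**A converse for arbitrary protocols:** Theorem 2 matches Theorem 1 up to logarithmic factors for homogeneous data in high dimension. It also matches the heterogeneity term in large networks whose EDs compute gradients at a common model.

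*Organization:* Section II gives the model, Section III the scheme, and Section IV the theorems. Section V concludes the paper. The theorems are proved in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $[x]_+=\max(x,0)$, and $\operatorname{clip}_V$ is the projection onto the ball of radius $V$. The constants $c,C>0$ depend at most on $p$ and may change between occurrences.

## II. Preliminaries and System Model

### A. Signal Model

There are $K$ single-antenna EDs and an ES with $R$ antennas. The model has $Q$ parameters. A round provides $nQ$ time-frequency resources, where $n\ge2$ is even. In [1], $n=(\beta-1)D$ for $D$ numerals in base $\beta$. On each resource, the ES receives

$$\mathbf r=\sum_{k=1}^K\mathbf h_kt_k+\mathbf n,\qquad \mathbf h_k\sim\mathcal{CN}(0,\mathbf I_R),\quad \mathbf n\sim\mathcal{CN}(0,\sigma_{\rm n}^2\mathbf I_R). \tag{2}$$

Fading and noise are independent across EDs and resources, as in the variance calculation of [1]. No terminal has CSI. Each ED spends energy at most $nQ$ in every round, and the downlink is error-free. We set

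$$W=Rn/(1+\sigma_{\rm n}^2)^2 .$$

### B. Learning Model

The loss is $F:\mathbb R^Q\to\mathbb R$, and training starts at $\mathbf w_0=0$. In each round, ED $k$ may query one stochastic gradient

$$\tilde{\mathbf g}_k(\mathbf w)=\nabla F(\mathbf w)+\mathbf a_k(\mathbf w)+\boldsymbol\xi_k ,$$

where $\mathbf a_k$ is a deterministic offset due to heterogeneity and $\boldsymbol\xi_k$ is sampling noise.

A *protocol* lets each ED choose its queries and symbols as arbitrary randomized functions of its own history, the past channel outputs, and the randomness of the ES. After $T$ rounds, the ES outputs $\hat{\mathbf w}$. A protocol has *common queries* if, in each round, all EDs query one point chosen by the ES.

## III. Proposed OAC Scheme

### A. Key Observation

The fading error of an energy measurement is proportional to the total received energy. If each ED spends energy in proportion to the magnitude of its input, the error therefore depends on the first moment of the inputs. Averaging $B$ gradients locally reduces the first moment of their noise by a factor of order $B^{1-1/p}$. Transmitting the result for $B$ rounds gains another factor $B^{1/2}$. Together, the two effects reduce this part of the error as $B^{-(3p-2)/(2p)}$.

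### B. Edge Device - Transmitter

Given a model $\mathbf w$ and a range $V$, ED $k$ averages $B$ stochastic gradients at $\mathbf w$ and applies $\operatorname{clip}_V$ to obtain $\mathbf x_k$. It then transmits for $B$ rounds. In each round, coordinate $q$ has $n/2$ resources of each sign, on which the ED uses

$$|t_k|^2=2\sqrt Q\,[\pm x_{k,q}]_+/V .$$

The energy per round is $n\sqrt Q\|\mathbf x_k\|_1/V\le nQ$.

### C. Edge Server - Receiver

The ES sums over the resources of coordinate $q$ in the $B$ rounds and forms

$$\hat x_q=\frac{V}{\sqrt Q\,KRnB}\Big(\sum_{+}\|\mathbf r\|^2-\sum_{-}\|\mathbf r\|^2\Big).$$

The whole procedure is performed three times at the same $\mathbf w$ and $V$, with fresh gradients. The ES takes $\hat{\mathbf v}$ to be either member of a closest pair among the three estimates. This is a form of the median selection in [16]. One model update thus takes $6B$ rounds.

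### D. MSE Analysis

The next bound is essentially the variance calculation of [4].

**Lemma 1.** Given the inputs, $\hat{\mathbf x}$ is unbiased for $\bar{\mathbf x}=K^{-1}\sum_k\mathbf x_k$, and

$$\big(\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\big)^{1/2}\le\frac{2}{\sqrt{RnB}}\Big(\frac1K\sum_k\|\mathbf x_k\|+\frac{\sigma_{\rm n}^2V}{K}\Big).$$

*Proof.* By (2), $\|\mathbf r\|^2$ has mean $R\nu$ and variance $R\nu^2$, where $\nu=\sigma_{\rm n}^2+\sum_k|t_k|^2$. This gives unbiasedness and

$$\operatorname{var}\hat x_q=\frac{2}{RnB}\sum_\pm\Big(\frac1K\sum_k[\pm x_{k,q}]_++\frac{\sigma_{\rm n}^2V}{2\sqrt QK}\Big)^2 .$$

Sum over $q$, and use $(a+b)^2\le2a^2+2b^2$ and Minkowski's inequality. ∎

### E. AAM without a Control Channel

Update $i$ uses the range $V_i=\max(V_{\min},M_i)$, where $M_0=\sqrt{2L\Delta}$. After the broadcast of $\hat{\mathbf v}_i$, all terminals compute

$$\mathbf w_{i+1}=\mathbf w_i-\hat{\mathbf v}_i/L,\qquad M_{i+1}=\max\big(M_i/2,\ 32\|\hat{\mathbf v}_i\|\big). \tag{3}$$

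The output is uniformly distributed over $\mathbf w_0,\dots,\mathbf w_{S-1}$, where $S$ is the number of updates.

## IV. Convergence Analysis

**Assumption 1 (Bounded loss).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (First-moment heterogeneity).** For all $\mathbf w$, $\sum_k\mathbf a_k(\mathbf w)=0$ and $K^{-1}\sum_k\|\mathbf a_k(\mathbf w)\|\le\zeta$.

**Assumption 4 (Heavy-tailed noise).** Each query uses fresh independent randomness. At every point, $\mathbb E\boldsymbol\xi_k=0$ and $\mathbb E\|\boldsymbol\xi_k\|^p\le\sigma_k^p$, where $K^{-1}\sum_k\sigma_k^p\le\sigma^p$.

As in [1], only the global loss has to be smooth. For a target accuracy $\epsilon$, define

$$\Gamma=1+\frac1K\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}+\Big(\frac{\sigma^2}{W\epsilon^2}\Big)^{\frac p{3p-2}}+\frac{\epsilon^2+\zeta^2}{W\epsilon^2}. \tag{4}$$

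**Theorem 1.** Let Assumptions 1–4 hold and $\epsilon^2\le2L\Delta$. For a sufficiently large $C$, choose

$$B=\lceil C\Gamma\rceil,\qquad S=\lceil50L\Delta/\epsilon^2\rceil,\qquad V_{\min}=10^5K\big(\zeta+2\sigma B^{1/p-1}+\epsilon\big).$$

Then the scheme of Section III satisfies

$$\frac1S\sum_{i=0}^{S-1}\mathbb E\|\nabla F(\mathbf w_i)\|^2\le\epsilon^2\qquad\text{after}\qquad T=6BS=O\Big(\frac{L\Delta}{\epsilon^2}\,\Gamma\Big)$$

rounds. If the noises of different EDs within a round are arbitrarily dependent, the same holds with $K$ replaced by $1$ in (4).

The proof is given in Appendix A.

Suppose that $\sigma_{\rm n}^2\le1$, so that $W$ is of order $Rn$. Assumptions 1–4 of [1] allow $p=2$ and $\sigma^2,\zeta^2\le\bar\delta$. The last sentence of Theorem 1 then yields (1) with $L$ in place of $L'$. For independent mini-batches, the bound improves to

$$O\bigg(\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{KT}}+\Big(\frac{L\Delta\sigma}{\sqrt{Rn}\,T}\Big)^{2/3}+\sqrt{\frac{L\Delta\zeta^2}{RnT}}\bigg).$$

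We next state the converse. Let

$$\Lambda=2+K+Rn+\sigma_{\rm n}^{-2}+L\Delta/\epsilon^2+(\sigma+\zeta)/\epsilon,$$

and let $\Gamma_0$ be (4) with $\zeta=0$.

**Theorem 2.** There are $c,C>0$, depending only on $p$, with the following property. Let $0<\sigma_{\rm n}^2\le1$, $\epsilon\le\sigma$, $\epsilon^2\le cL\Delta$, and $Q\ge\Lambda^C$. Suppose that a $T$-round protocol achieves $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–4.

(a) Then $T\ge cL\Delta\Gamma_0/(\epsilon^2\ln^6Q)$. Instances with $\mathbf a_k\equiv0$ suffice for this bound.

(b) If the protocol has common queries and $K\ge\zeta^2/\epsilon^2$, then $T\ge cL\Delta\Gamma/(\epsilon^2\ln^6Q)$.

The proof is given in Appendix D, using the tools of Appendices B and C.

For homogeneous data and $\sigma^2\ge W\epsilon^2$, the theorems show that linear speedup lasts, up to logarithmic factors, until

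$$K^*=(\sigma/\epsilon)^{p/(p-1)}\big(W\epsilon^2/\sigma^2\big)^{p/(3p-2)} .$$

For $K\ge K^*$, the optimal squared accuracy is, up to such factors,

$$\Big(\frac{\sigma^2}{Rn}\Big)^{\frac p{4p-2}}\Big(\frac{L\Delta}T\Big)^{\frac{3p-2}{4p-2}} .$$

**Example 1.** For $p=3/2$, a single machine has the rate $T^{-2/5}$ [6]. A non-coherent network with $K\ge K^*$ attains $T^{-5/8}$, with one receive antenna and two resources per parameter in each round.

## V. Concluding Remarks

We have characterized the round complexity of non-coherent FEEL under heavy-tailed noise, including the network size at which the channel becomes the bottleneck.

Several limitations remain. The scheme modulates amplitudes, whereas [1] uses on-off signaling. It needs the problem parameters, and its constants are not optimized. The converse requires high dimension and leaves a logarithmic gap. Part (b) uses offsets $\mathbf a_k$ that need not be gradient fields, which Assumption 3 and the convergence assumptions of [1] permit. We do not claim that the heterogeneity term is optimal for $K<\zeta^2/\epsilon^2$ or with local models.

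## Appendix A: Proof of Theorem 1

Write $\mathbf g_i=\nabla F(\mathbf w_i)$ and $\mathbf c_i=\operatorname{clip}_{V_i}\mathbf g_i$. In Steps 1 and 2, we condition on the past and omit $i$.

**Step 1: One estimate.** For independent centered vectors, symmetrization with random signs gives

$$\mathbb E\Big\|\sum_j\boldsymbol\xi_j\Big\|^p\le\mathbb E\Big(\sum_j\|\boldsymbol\xi_j-\boldsymbol\xi_j'\|^2\Big)^{p/2}\le2^p\sum_j\mathbb E\|\boldsymbol\xi_j\|^p,$$

where $\boldsymbol\xi_j'$ are independent copies. Let $\bar{\boldsymbol\xi}_k$ be the averaged noise of ED $k$. Put $\sigma_B=2\sigma B^{1/p-1}$, $e=\sigma_BK^{1/p-1}$, and $\delta=10^{-5}$. Then

$$\frac1K\sum_k\mathbb E\|\bar{\boldsymbol\xi}_k\|^p\le\sigma_B^p,\qquad \mathbb E\Big\|\frac1K\sum_k\bar{\boldsymbol\xi}_k\Big\|\le e .$$

If $\|\mathbf g\|\le V/2$, then $\mathbf c=\mathbf g$. Since $\|\mathbf a_k\|\le K\zeta\le V/4$, clipping changes the vector of ED $k$ by at most

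$$[\|\bar{\boldsymbol\xi}_k\|-V/4]_+\le\|\bar{\boldsymbol\xi}_k\|^p(V/4)^{1-p}.$$

As $V/4\ge K\sigma_B$, the expected average change is at most $\sigma_BK^{1-p}\le e$. Hence $\mathbb E\|\bar{\mathbf x}-\mathbf c\|\le2e$.

If $\|\mathbf g\|>V/2$, non-expansiveness of clipping gives $\mathbb E\|\bar{\mathbf x}-\mathbf c\|\le\zeta+\sigma_B\le\delta V\le2\delta\|\mathbf c\|$.

In both cases, $K^{-1}\sum_k\mathbb E\|\mathbf x_k\|\le\|\mathbf c\|+\zeta+\sigma_B$. Lemma 1 therefore gives

$$\mathbb E\|\hat{\mathbf x}-\mathbf c\|\le2e+2\delta\|\mathbf c\|+\frac2{\sqrt{WB}}\Big(\|\mathbf c\|+M+\frac{\zeta+\sigma_B+\epsilon}\delta\Big).$$

The choice of $B$ ensures $e\le\delta\epsilon$, $(WB)^{-1/2}\le\delta^2$, and $(\zeta+\sigma_B)(WB)^{-1/2}\le\delta^2\epsilon$. The right side is thus at most $m=6\delta(\|\mathbf c\|+M+\epsilon)$. For dependent EDs, the same argument applies with $e=\sigma_B$.

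**Step 2: Selection.** Let $e_1,e_2,e_3$ be the distances of the three independent estimates from $\mathbf c$, and let $e_*$ be their median. A closest pair has distance at most $2e_*$ and contains an estimate with error at most $e_*$. Hence $\|\hat{\mathbf v}-\mathbf c\|\le3e_*$. Since $e_*^2\le e_1e_2+e_1e_3+e_2e_3$,

$$\mathbb E\|\hat{\mathbf v}-\mathbf c\|^2\le27m^2\le10^{-6}\big(\|\mathbf c\|^2+M^2+\epsilon^2\big). \tag{5}$$

**Step 3: Descent.** If $\|\mathbf g_i\|>V_i$, then $\|\mathbf c_i\|=V_i\ge\max(M_i,\epsilon)$, and (5) gives $\langle\mathbf c_i,\mathbb E\hat{\mathbf v}_i\rangle\ge0$, conditionally on the past. Thus $\langle\mathbf g_i,\mathbb E\hat{\mathbf v}_i\rangle\ge\langle\mathbf c_i,\mathbb E\hat{\mathbf v}_i\rangle$ in all cases. Smoothness now yields

$$\mathbb EF(\mathbf w_{i+1})\le\mathbb EF(\mathbf w_i)-\frac{\mathbb E\|\mathbf c_i\|^2-\mathbb E\|\hat{\mathbf v}_i-\mathbf c_i\|^2}{2L}.$$

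Let $X,Y,Z$ be the sums over $i<S$ of $\mathbb E\|\mathbf c_i\|^2$, $\mathbb E\|\hat{\mathbf v}_i-\mathbf c_i\|^2$, and $\mathbb E\|\hat{\mathbf v}_i\|^2$. They are finite by (5) and induction. We have $X\le2L\Delta+Y$ and $Z\le2X+2Y$. By (3),

$$\sum_{i<S}\mathbb EM_i^2\le\tfrac43(2L\Delta+1024Z).$$

Summing (5) gives $Y\le10^{-6}(5464Y+5467L\Delta+S\epsilon^2)$, so $Y\le(L\Delta+S\epsilon^2)/100$.

**Step 4: The range follows the gradient.** Put $\Psi_i=\|\mathbf g_i\|^3/V_i$. Then $\|\mathbf g_i\|^2\le\|\mathbf c_i\|^2+\Psi_i$. Also $\Psi_0\le2L\Delta$, because $\|\mathbf g_0\|^2\le2L\Delta$. From $\|\mathbf g_{i+1}\|\le\|\mathbf g_i\|+\|\hat{\mathbf v}_i\|$ and (3),

$$\Psi_{i+1}\le4\|\mathbf g_i\|^3/V_{i+1}+\|\hat{\mathbf v}_i\|^2/8,\qquad V_{i+1}\ge V_i/2 .$$

If $\|\mathbf g_i\|\le V_i$, the first term is at most $8\|\mathbf c_i\|^2$. Otherwise, (5) shows that $\|\hat{\mathbf v}_i\|\ge V_i/2$, and hence $V_{i+1}\ge16V_i$, except with conditional probability $12\cdot10^{-6}$. The first term then has conditional mean at most $\Psi_i/2$.

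It follows that $\sum_{i<S}\mathbb E\Psi_i\le4L\Delta+16X+Z/4$. Therefore

$$\sum_{i<S}\mathbb E\|\mathbf g_i\|^2\le4L\Delta+17X+Z/4\le40L\Delta+S\epsilon^2/5\le S\epsilon^2. \qquad\blacksquare$$

## Appendix B: Blackboard Protocols

In a *blackboard protocol*, the EDs write public messages from finite alphabets, one at a time. Earlier messages and public randomness determine who writes next and when to stop. The protocol has *size* $b$ if it has at most $e^b$ transcripts for each value of the public randomness.

**Lemma 2 (Channel emulation).** Let $\ell\ge1$ be an integer. Suppose that ED $k$ holds $e_k\ge0$, that $K<2^\ell$, and that $\nu=\sigma_{\rm n}^2+\sum_ke_k\le2^\ell\sigma_{\rm n}^2$. There is a blackboard protocol of size $O(R\ell^5)$ whose output is within total variation $O(e^{-\ell})$ of $\mathcal{CN}(0,\nu\mathbf I_R)$.

*Proof.* The direction of the output is uniform, so it suffices to generate its squared norm, which has law $\nu\,\mathrm{Gamma}(R,1)$. Put

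$$\theta=\frac1{8\ell\sqrt R},\qquad x=\frac\theta{100},\qquad A=\lceil10\ell/x^2\rceil=O(R\ell^3).$$

A *count* at level $t$ works as follows. The EDs write independent $\mathrm{Poisson}(te_k)$ variables, truncated so that the running total does not exceed $4A+1$. A public $\mathrm{Poisson}(t\sigma_{\rm n}^2)$ variable is added. This reveals a $\mathrm{Poisson}(t\nu)$ variable whenever it is at most $4A$, using at most $(K+1)^{4A+1}$ transcripts. If $t\nu\le2A$, Bernstein's inequality shows that the variable is within $xA$ of its mean, except with probability $2e^{-2\ell}$.

Take counts at $t=2^{-i}A/\sigma_{\rm n}^2$ for $i=\ell,\ell-1,\dots,0$, and stop at the first count $X\ge A/2$. Except with probability $O(e^{-\ell})$, the search stops no later than the first level with $t\nu\ge A$, and

$$t\nu\le2A,\qquad |X-t\nu|\le xA .$$

Condition on such an outcome. Then $\nu=(1+z)X/t$ with $|z|\le2x$.

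Take $\ell$ further counts $X_i$ at this level. Let $D_i$ be $X_i/X-1$, clipped to $[-\theta/10,\theta/10]$. Before clipping, this variable has mean $z$ and second moment at most $\theta^2$. Clipping occurs with probability at most $2e^{-2\ell}$. By Cauchy–Schwarz, $z'=\mathbb ED_i$ satisfies $|z'-z|\le2\theta e^{-\ell}$.

Let $f_z$ be the density of $(1+z)\,\mathrm{Gamma}(R,1)$. Then

$$\frac{f_z(y)}{f_0(y)}=\exp\Big(\frac{(y-R)z}{1+z}+R\Big[\frac z{1+z}-\ln(1+z)\Big]\Big)=\sum_{j\ge0}c_j(y)z^j .$$

For complex $|z|\le\theta$, the modulus is at most $H(y)=\exp(2\theta|y-R|+2R\theta^2)$. Cauchy's estimate gives $|c_j|\le H\theta^{-j}$. The gamma moment generating function gives $\int f_0H^\ell\le3$. In particular, termwise integration is justified, and $\int f_0c_j=0$ for $j\ge1$.

Estimate each power of $z$ by a product of independent estimates, as is usual for power series:

$$\hat f=f_0\sum_{j=0}^\ell c_jD_1\cdots D_j .$$

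This signed density has integral one, and $\mathbb E\hat f=f_0\sum_{j\le\ell}c_jz'^j$. The coefficient bound gives $\|\mathbb E\hat f-f_z\|_{L^1}=O(e^{-\ell})$. Moreover, $\hat f\ge f_0(1-H/9)$, so the negative part of $\hat f$ has mass at most $9^{-\ell}\int f_0H^\ell$.

Draw $y$ publicly from the normalized positive part of $\hat f$, and use $yX/t$ as the squared norm. The total error is $O(e^{-\ell})$. At most $2\ell+1$ counts are used, so the size is $O(\ell A\ln(K+1))=O(R\ell^5)$. ∎

**Lemma 3 (Information bound).** Let $\boldsymbol\mu\sim\mathcal N(0,\kappa\mathbf I/Q)$ with $0<\kappa\le1$. Each ED holds a fixed number, at most $m$, of samples $\boldsymbol\mu+s\mathbf z$ with $\mathbf z\sim\mathcal N(0,\mathbf I/Q)$. It may also make $B'$ adaptive private *probes* $\langle\boldsymbol\mu,\mathbf w\rangle+\tau N$, with $\|\mathbf w\|\le\rho$ and $N\sim\mathcal N(0,1)$. All noises are independent. Given the public randomness, the transcript $\Pi$ of a protocol of size $b$ satisfies

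$$I(\boldsymbol\mu;\Pi)\le\frac{2mb}{s^2}+\frac{KB'\rho^2}{Q\tau^2}.$$

*Proof.* The likelihood factors as $p(\pi|\boldsymbol\mu)=\prod_kp_k(\pi|\boldsymbol\mu)$. Here $p_k$ is the probability that ED $k$ writes its messages in $\pi$ when supplied with the other messages in $\pi$.

The scores of successive messages are martingale differences. The vector $\mathbf s_k=\nabla_{\boldsymbol\mu}\ln p_k(\Pi|\boldsymbol\mu)$ is the sum of those belonging to ED $k$. Hence the $\mathbf s_k$ are orthogonal in mean square.

Differentiating the Gaussian densities gives

$$\mathbf s_k=\mathbb E\Big[\frac{\sqrt{Qm_k}}s\,\boldsymbol\gamma_k+\frac1\tau\sum_t\mathbf w_{k,t}N_{k,t}\ \Big|\ \Pi,\boldsymbol\mu\Big],$$

where $m_k\le m$ is the number of samples and $\boldsymbol\gamma_k\sim\mathcal N(0,\mathbf I)$ is the normalized sum of their noises. If $m_k=0$, the first term is absent. The sum over probes has second moment at most $B'\rho^2$.

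A distribution with mean $\mathbf v$ has relative entropy at least $\|\mathbf v\|^2/2$ from $\mathcal N(0,\mathbf I)$. Since the $\boldsymbol\gamma_k$ are independent,

$$\sum_k\mathbb E\big\|\mathbb E[\boldsymbol\gamma_k|\Pi,\boldsymbol\mu]\big\|^2\le2\sum_kI(\boldsymbol\gamma_k;\Pi|\boldsymbol\mu)\le2b .$$

Thus $\mathbb E\|\nabla_{\boldsymbol\mu}\ln p(\Pi|\boldsymbol\mu)\|^2\le4Qmb/s^2+2KB'\rho^2/\tau^2$.

The Gaussian logarithmic Sobolev inequality [17] states that $\mathbb E[f\ln f]\le\frac\kappa{2Q}\mathbb E[\|\nabla f\|^2/f]$ for a density $f$ relative to this prior. Apply it to $f=p(\pi|\cdot)/p(\pi)$ and average over $\pi$. ∎

## Appendix C: The Hard Loss Function

We modify the chain idea of [9] by adding a gate. The gate hides a direction until a query has constant correlation with the preceding one.

Fix smooth nondecreasing functions $\chi$ and $\phi$ with these properties:

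- $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$.
- $\phi=0$ on $(-\infty,-2]$, $\phi$ is constant on $[3,\infty)$, and $\phi'\ge3$ on $[-1,2]$.

Put $\psi=\chi\phi$. For $J\ge4$, $r\in\mathbb R$, and $\mathbf y\in\mathbb R^J$, define

$$N_j=\chi\Big(1-\sum_{i<j}\big(1-\chi(y_i/2)\big)\Big),\qquad P=\sum_jN_j\cdot(\phi-\psi)(y_j),$$

$$G=r+\sum_i\big(\psi'(y_i)^2-2y_i\psi'(y_i)\big),$$

$$\Phi(r,\mathbf y)=\big(1-\chi(r/\rho^2)\big)\Big[\sum_i\psi(y_i)+\big(1-\chi(G/G_0)\big)P\Big].$$

Here $G_0$ and $\rho/\sqrt J$ are large absolute constants. For $\mathbf U=[\mathbf u_1,\dots,\mathbf u_J]$, put $\mathbf y=\mathbf U^{\rm T}\mathbf w$ and

$$F_{\mathbf U}(\mathbf w)=\|\mathbf w\|^2/2-\Phi(\|\mathbf w\|^2,\mathbf y).$$

Let $\Phi_j$ and $G_j$, for $j\ge1$, denote $\Phi$ and $G$ with $y_i$ set to zero for $i>j$. We say that $\mathbf w$ *opens level $j$* if $\|\mathbf w\|\le\rho$, $y_j\ge1$, and $G_j\le G_0$.

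**Lemma 4.** There is an absolute constant $C_0$ for which the following hold.

(i) $|\partial_{y_j}\Phi|\le C_0$, and all derivatives of $\Phi$ up to order three are bounded by $J^{C_0}$.

(ii) If $\|\mathbf U^{\rm T}\mathbf U-\mathbf I\|\le J^{-C_0}$, then $F_{\mathbf U}$ is $C_0$-smooth with initial gap at most $C_0J$. Moreover, $\|\nabla F_{\mathbf U}(\mathbf w)\|\ge1/2$ whenever $\|\mathbf w\|>\rho$ or $y_J<1$.

(iii) Suppose that $\|\mathbf w\|>\rho$, or that $\mathbf w$ does not open level $j$ and $|y_i|<1/2$ for all $i>j$. Then $\Phi=\Phi_j$ near $(\|\mathbf w\|^2,\mathbf y)$.

*Proof.* Near any $\mathbf y$, only one summand of $P$ can be nonzero, namely the first with $y_j\le1$. Earlier summands vanish because $\phi=\psi$ on $[1,\infty)$. Later ones vanish because their $N_i$ do.

A nonnegative function $f$ with bounded Hessian satisfies $\|\nabla f\|^2\le Cf$. Apply this to the sum inside $N_j$, which is at most $1/2$ wherever $N_j$ varies. It follows that $P$, its gradient, and its Hessian are bounded by absolute constants. Since $\psi'$ has compact support, (i) follows by differentiation.

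For (ii), first let $\mathbf U$ have orthonormal columns. Put $F_*(\mathbf w)=\|\mathbf w\|^2/2-\sum_i\psi(y_i)$. Then $G=\|\nabla F_*\|^2$, and $G$ has bounded Hessian as a function of $\mathbf w$. Thus $\|\nabla G\|^2\le CG$. Consequently, the gated term $(1-\chi(G/G_0))P$ has gradient and Hessian bounded uniformly in $G_0\ge1$.

The bracket in $\Phi$ has value in $[0,CJ]$, gradient $O(\sqrt J)$, and Hessian $O(1)$. The outer cutoff has gradient $O(1/\rho)$ and Hessian $O(1/\rho^2)$. For $\rho\ge\sqrt J$, these bounds give the claims on smoothness and the initial gap.

We show that $\|\nabla F_{\mathbf U}\|\ge1$ in each of three cases.

- If $\|\mathbf w\|^2\ge\rho^2/2$, the gradient norm is at least $\|\mathbf w\|-C\sqrt J$. This is at least $1$ for large $\rho/\sqrt J$.
- If $\|\mathbf w\|^2<\rho^2/2$ and $G\ge G_0/2$, it is at least $\sqrt{G_0/2}-C$. This is at least $1$ for large $G_0$.
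- Otherwise, both cutoff factors equal one locally. Suppose that $y_J<2$, and let $j$ be the first index with $y_j<2$. Then $N_j=1$. Every $N_i$ is nondecreasing in $y_j$, and $\phi-\psi\ge0$. Hence $\langle\mathbf u_j,\nabla F_{\mathbf U}\rangle\le y_j-\phi'(y_j)\le-1$.

For general $\mathbf U$, compare with the orthonormal matrix $\mathbf U(\mathbf U^{\rm T}\mathbf U)^{-1/2}$. The function $\Phi$ vanishes for $\|\mathbf w\|\ge\rho$, and its derivatives are polynomially bounded in $J$. For large $C_0$, the gradients and Hessians of the two losses therefore differ by at most $1/2$. On the ball of radius $\rho$, the two values of $y_J$ differ by less than $1$. This proves (ii).

For (iii), the case $\|\mathbf w\|>\rho$ is immediate. Otherwise, $\psi$ vanishes near $y_i$ for $i>j$, so $G=G_j$ locally. If $y_j<1$, all $N_i$ with $i>j$ vanish locally. If $G_j>G_0$, the gated term vanishes locally. ∎

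## Appendix D: Proof of Theorem 2

**Step 1: Instances.** Put $J=\lfloor L\Delta/(16C_0^2\epsilon^2)\rfloor\ge4$. We use the loss $4\epsilon\gamma F_{\mathbf U}(\mathbf w/\gamma)$ with $\gamma=4C_0\epsilon/L$. Under Lemma 4(ii), it satisfies Assumptions 1 and 2.

From now on, we work with $F_{\mathbf U}$. The noise and heterogeneity allowances become $\tilde\sigma=\sigma/(4\epsilon)\ge1/4$ and $\tilde\zeta=\zeta/(4\epsilon)$. Let $\ell=\lceil3\ln Q\rceil$. We write $o(1)$ for quantities made arbitrarily small by increasing the exponent in $Q\ge\Lambda^C$. All vectors denoted by $\mathbf z$ are independent $\mathcal N(0,\mathbf I/Q)$.

Define

$$\alpha_j=\partial_{y_j}\Phi,\qquad \lambda_j=\frac{\alpha_j}{1+\sum_{i>j}\alpha_i^2}.$$

With $A_j=1+\sum_{i\ge j}\alpha_i^2$, we have $\lambda_j^2\le(1+C_0^2)(1/A_{j+1}-1/A_j)$. Hence $\sum_j\lambda_j^2\le C$. The oracle of ED $k$ returns

$$\tilde{\mathbf g}_k=\nabla F_{\mathbf U}(\mathbf w)-\sum_j\lambda_j(\mathbf d_{k,j}-\mathbf u_j)+\mathbf z/8, \tag{6}$$

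with a fresh $\mathbf z$. There are three choices of the vectors $\mathbf d_{k,j}$ and of an integer $B$. In each, the $\mathbf u_j$ are independent $\mathcal N(0,\mathbf I/Q)$.

In Cases 1 and 2, put $\boldsymbol\mu_j=\mathbf u_j$. At every query, draw afresh

$$\mathbf d_{k,j}=\frac Iq(\mathbf u_j+s\mathbf z_j),\qquad I\sim\mathrm{Bernoulli}(q),$$

with one $I$ for all $j$. These instances are homogeneous. For $s\ge1$ and $\|\mathbf U\|\le2$, the noise has $L^p$ norm at most $Csq^{1/p-1}+1/8$. Let $C_2$ be a large constant, fixed in Step 4.

- *Case 1:* $s=1$, $q=(C/\tilde\sigma)^{p/(p-1)}$, and $B=\lfloor1/(20Kq)\rfloor$.
- *Case 2:* $B=\big\lfloor(c\tilde\sigma^2/(Rn\ell^6))^{p/(3p-2)}\big\rfloor$, $q=1/B$, and $s^2=C_2BRn\ell^6$.

When $B\ge1$, suitable $C$ and $c$ make the noise at most $\tilde\sigma$ in both cases.

- *Case 3, used only for part (b):* $s=c\tilde\zeta$ and $B=\lfloor s^2/(C_2Rn\ell^5)\rfloor$. Draw once and for all

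$$\boldsymbol\mu_j\sim\mathcal N\big(0,(1-s^2/K)\mathbf I/Q\big),\qquad \mathbf d_{k,j}=\boldsymbol\mu_j+s\mathbf z_{k,j},\qquad \mathbf u_j=\frac1K\sum_k\mathbf d_{k,j}.$$

Here $s^2/K\le c^2/16$, and the offsets in (6) sum to zero. With probability $1-o(1)$, each matrix $[\mathbf d_{k,j}-\mathbf u_j]_j$ has norm at most $2s$. The offsets then have norm at most $Cs\le\tilde\zeta$.

If $B=0$ in any case, use $\mathbf d_{k,j}=\mathbf u_j$ instead.

With probability $1-o(1)$, we have $\|\mathbf U^{\rm T}\mathbf U-\mathbf I\|\le Q^{-1/4}$ and the instance is admissible. All of $J,B,s,1/q$ are at most $\Lambda^{O(1)}$. We will prove that

$$T>J(B+1)/4. \tag{7}$$

Since $W$ is of order $Rn$ and $W\ge1/2$, taking the best case proves both parts of the theorem. Suppose that (7) fails.

**Step 2: A staged run.** Number the rounds from $0$. Treat the output as a query in round $T$, and repeat that query silently afterwards.

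Introduce a counter that moves from $0$ to $1$ in round $0$. In a later round, it moves from $j<J$ to $j+1$ if some query of that round opens level $j$. After this update, queries are answered by (6) built from $\Phi_j$, where $j$ is the current counter.

Until the counter reaches $i$, the run does not use the data of level $i$. A Gaussian tail bound and a union bound show the following, except with probability $2(T+1)KJe^{-Q/(8\rho^2)}=o(1)$. Every query of norm at most $\rho$ in rounds $0,\dots,T$ has $|y_i|<1/2$ for all $i$ exceeding the counter before that round.

On this event, Lemma 4(iii) shows that the staged and true runs agree. Indeed, when the counter increases, no query of that round opens the new level.

Let $t_j$ be the round in which the counter becomes $j$. Call stage $j<J$ *short* if $t_j\le T$ and $t_{j+1}\le t_j+B$. We claim that

$$\Pr(\text{stage }j\text{ is short})\le1/10. \tag{8}$$

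This is trivial for $B=0$, so assume $B\ge1$.

**Step 3: Emulating one stage.** Suppose that $t_j\le T$. Condition on the history before the answers of round $t_j$, on all data of lower levels, and on the Bernoulli variables of the next $B$ rounds. The data of level $j$ are independent of this information.

Freeze the counter at $j$. This does not affect whether the stage is short. Since $\lambda_j=\alpha_j$ for $\Phi_j$, an answer has the form

$$(1-2\partial_r\Phi_j)\mathbf w-\sum_{i<j}\big[(\alpha_i-\lambda_i)\mathbf u_i+\lambda_i\mathbf d_{k,i}\big]-\alpha_j\mathbf d_{k,j}+\mathbf z/8. \tag{9}$$

Apart from $\mathbf d_{k,j}$, it depends on $\mathbf u_j$ only through the scalar $y_j$ in the coefficients. For $\|\mathbf w\|>\rho$, it does not depend on level $j$ at all.

Put $\tau=Q^{-3/4}$. For queries of norm at most $\rho$, replace $y_j$ by an estimate $\hat y$.

- In Cases 1 and 2, the ED uses a private probe with noise level $\tau$.
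- In Case 3, the query is common. Each ED writes $\langle\mathbf d_{k,j},\mathbf w\rangle$, rounded to a multiple of $\tau$ and clipped to $[-Q,Q]$, and $\hat y$ is the average. This has total size $O(KB\ell)\le Q$. Clipping occurs with probability $o(1)$.

The coefficients in (9) are $J^{O(1)}$-Lipschitz, and the vectors have mean norm at most $\Lambda^{O(1)}$. The replacement thus shifts the mean of the Gaussian term by $\Lambda^{O(1)}\tau$ in expectation. Over all $KB$ answers, it changes the joint law by at most $\Lambda^{O(1)}\tau\sqrt Q=o(1)$ in total variation.

Next, emulate each of the $BnQ$ channel uses by Lemma 2. Its hypotheses hold because $\nu/\sigma_{\rm n}^2\le1+KnQ/\sigma_{\rm n}^2\le2^\ell$. This costs a further $O(BnQe^{-\ell})=o(1)$.

We have obtained a blackboard protocol as in Lemma 3, with $\boldsymbol\mu=\boldsymbol\mu_j$ and $B'\le B+1$. In Cases 1 and 2, an ED has one sample for each round with $I=1$. Except with probability $1/20$, we may take:

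- $m=0$ in Case 1, since $KBq\le1/20$;
- $m=\ell$ in Case 2, since $K/\ell!\le1/20$;
- $m=1$ in Case 3.

**Step 4: Opening a level requires information.** For a query $\mathbf w$, an ED can compute

$$\tilde{\mathbf w}=\mathbf w-\sum_{i<j}\psi'(y_i)\mathbf u_i .$$

Near-orthonormality gives

$$\|\tilde{\mathbf w}-\psi'(y_j)\mathbf u_j\|^2=G_j+o(1),\qquad \langle\mathbf u_j,\tilde{\mathbf w}\rangle=y_j+o(1).$$

Hence an opening query has $\|\tilde{\mathbf w}\|\le C_1$ for an absolute constant $C_1$.

An ED *flags* a query if $\|\mathbf w\|\le\rho$, $\|\tilde{\mathbf w}\|\le C_1$, and $\hat y\ge3/4$. Except with probability $o(1)$, every opening query is flagged, and every flagged query has $\langle\mathbf u_j,\tilde{\mathbf w}\rangle\ge1/2$.

At the end, the first ED with a flagged query writes a nearest point $\mathbf x$ to its $\tilde{\mathbf w}$ in a fixed $1/16$-net of the ball of radius $C_1$. This adds $O(Q)$ to the size. The total size is therefore $b\le CBRnQ\ell^5$.

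In Case 3, a small enough $c$ ensures that $\|\mathbf u_j-\boldsymbol\mu_j\|\le2s/\sqrt K\le1/(8C_1)$ with probability $1-o(1)$. In every case, a short stage thus yields $\langle\boldsymbol\mu_j,\mathbf x\rangle\ge1/4$, apart from the exceptional events already counted.

For a fixed $\mathbf x$, this event has prior probability at most $\exp(-Q/(32C_1^2))$. Lemma 3 and the choices in Step 1 give

$$I(\boldsymbol\mu_j;\Pi)\le CQ/C_2+\Lambda^{O(1)}\sqrt Q .$$

By Fano's inequality, the probability of the event is at most

$$32C_1^2\big(I(\boldsymbol\mu_j;\Pi)+\ln2\big)/Q\le1/40$$

for large $C_2$. Adding the exceptional probabilities $1/20+o(1)$ proves (8).

**Step 5: Conclusion.** Suppose that the counter reaches $J$ by round $T$. At most $T/(B+1)\le J/4$ of the $J-1$ completed stages are not short, so at least $J/2$ are short. By (8) and Markov's inequality, this has probability at most $1/5$.

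With probability at least $3/4$, therefore, the instance is admissible, the two runs agree, and the output has $\|\hat{\mathbf w}\|>\rho$ or $y_J<1/2$. Lemma 4(ii) then gives $\|\nabla F_{\mathbf U}(\hat{\mathbf w})\|\ge1/2$.

Some fixed admissible instance must have this failure probability. In the original units, it satisfies $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\ge3\epsilon^2$, a contradiction. This proves (7). ∎
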